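\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\dd}[2]{\frac{\partial{#1}}{\partial{#2}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TM}{\mathcal{TM}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Control Contraction Metric Theorem\\
on Complete Finsler Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Chaffey and Manchester states that every trajectory of a
control-affine system can be tracked in open loop, given a Finsler Control
Contraction Metric and a bound on the effect of the input on this metric. We
give a short proof for forward complete Finsler manifolds. The original
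statement omits completeness, and we show by example that it is false without
it. Our control correction is an explicit integral, held over short time
intervals. Neither Sontag's formula nor an integrability argument is needed,
and one scalar comparison gives the bounded, asymptotic and exponential cases.
The proof uses only $C^1$ data and a weaker form of the bound.
\end{abstract}

\section{Introduction}\label{intro}

Much of nonlinear control design consists of turning a pointwise inequality
into a controller. For an equilibrium, the inequality is the one defining a
control Lyapunov function \cite{Artstein1983}, and Sontag's formula
\cite{Sontag1989} supplies the controller when the system is affine in its
input.

The Control Contraction Metrics (CCMs) of Manchester and Slotine
\cite{Manchester2014, Manchester2017} treat all trajectories at once. As in
contraction analysis \cite{Lohmiller1998}, the inequality is imposed on tangent
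vectors. The target is joined to the state by a path, and each point of the
path is given its own input, chosen so that the path shrinks. This scheme is
attributed in \cite[Sec.~6.3]{Manchester2014} to Lohmiller and Slotine.

Chaffey and Manchester \cite[Th.~1]{Chaffey2018} extended the method to the
Finsler-Lyapunov functions of Forni and Sepulchre \cite{Forni2014}. Following
\cite[Lemma~2]{Manchester2017}, they obtain a differential gain from Sontag's
formula. The gain depends on the input, so the inputs along the path are
defined by a nonlinear integral equation. They solve it using Sontag's
regularity theorem and a global Lipschitz estimate, and then give a separate
argument for each of three types of controllability. The motion of the path is
a further, infinite dimensional equation, whose solution is taken to exist and
to remain a regular curve for all time.

Shorter arguments are known when the metric is Riemannian and the input vector
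fields are Killing fields, because the gain is then independent of the input.
See \cite[Sec.~III-A]{Manchester2017} and, on manifolds, Wu, Yi and Manchester
\cite[Prop.~3]{Wu2024}, who also take the moving path as given. These arguments
do not cover the general theorem.

The contribution of this paper is a proof of the general theorem in which
neither equation appears. We do not adapt the gain to the size of the input. We
prescribe the gain $kUe^{ks}$ at the point $s$ of the path, for suitable
constants $k$ and $U$. Integration gives $1+|u|\le Ue^{ks}$, and this is exactly
the size of input that the gain can dominate. The direction of the correction
is held fixed over short time intervals, so each point of the path just follows
the original system under a known input. A single estimate then yields all
three types of controllability. Unit vector controls that dominate a bounded
term are classical \cite{Gutman1979}, as is holding a descent direction over a
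short interval \cite{Krasovskii1988, Clarke1997}. To our knowledge, their
combination with a gain prescribed along the path is new.

We assume that the Finsler manifold is forward complete. This hypothesis is
absent from the statement in \cite{Chaffey2018}, but Example~\ref{incomplete}
shows that the statement is false without it, even for a smooth system whose
solutions all exist for all positive time. The smoothness and ratio hypotheses
of \cite{Chaffey2018} are both weakened.

Section~\ref{notation} fixes notation. Section~\ref{dissipation} reduces the
hypotheses to one inequality. Section~\ref{open} contains the theorem, the
construction and the proof. Section~\ref{closed} records a sampled data
version, and Section~\ref{conclusions} concludes.

\section{Notation and Preliminaries}\label{notation}

Let $\M$ be a connected smooth manifold without boundary, with tangent bundle
$\TM$. We study the system
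\begin{equation}
	\dot x = f(x)+B(x)\,u, \qquad u\in\R^m, \label{dynamics}
\end{equation}
where $f$ and the columns $b_i$ of $B$ are $C^1$ vector fields. Inputs are
measurable and locally bounded, and solutions are absolutely continuous. A
trajectory is a solution $(x,u)$ defined for all $t\ge0$. In coordinates, the
differential dynamics are
\begin{equation}
	\dot\delta_x = \Big(\dd{f}{x}+\sum_i \dd{b_i}{x}u_i\Big)\delta_x
	+B(x)\,\delta_u. \label{differential}
\end{equation}
Together, (\ref{dynamics}) and (\ref{differential}) form a system on $\TM$ with
state $\xi=(x,\delta_x)$ and input $(u,\delta_u)$. We write $|\cdot|$ for the
Euclidean norm.

Besides existence, uniqueness and continuation of solutions, we use the
standard theorem on differentiable dependence \cite{Sontag1998}, in this form.
Fix an input $u^*$, and solve (\ref{dynamics}) from $x$ with input $u^*+v$,
where $v$ is constant. The state at time $t$ is a $C^1$ function of $(x,v)$ on
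the open set where it is defined. Its derivative in the direction
$(\delta_x,\delta_u)$ is the solution of (\ref{differential}) with initial
value $\delta_x$ and constant input $\delta_u$.

\begin{definition}[Finsler-Lyapunov function \cite{Forni2014}]
	A $C^1$ function $V$ on $\TM$ is a \emph{candidate Finsler-Lyapunov
	function} if
	\begin{equation}
		c_1F^p\le V\le c_2F^p \label{bounds}
	\end{equation}
	for a Finsler structure $F$ and constants $c_2\ge c_1>0$, $p\ge1$.
\end{definition}

The only properties of $F$ that we need are that it is continuous, that it is
positive for $\delta_x\ne0$, and that $F(x,r\delta_x)=rF(x,\delta_x)$ for
$r\ge0$.

\begin{definition}[Distance and completeness]
	A \emph{path} is a map $\gamma:[0,1]\to\M$ that is locally Lipschitz in
	charts. Its \emph{speed} is $F(\gamma,\gamma_s)$, where
	$\gamma_s=\partial\gamma/\partial s$, and its \emph{length} is the
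	integral of its speed. The distance $d(x,z)$ is the infimum of the lengths
	of paths from $x$ to $z$. We call $(\M,F)$ \emph{forward complete} if every
	ball $\{z: d(x,z)\le R\}$ is compact.
\end{definition}

For smooth, strongly convex $F$, this is equivalent to forward geodesic
completeness by the Hopf-Rinow theorem \cite{Bao2000}. It holds on every
compact manifold, and for the uniformly bounded metrics on $\R^n$ used in
\cite{Manchester2017}.

If $L>d(x,z)$, some path from $x$ to $z$ has speed at most $L$ almost
everywhere. To obtain one, take a path of length $\ell<L$ and use
$L^{-1}\int_0^s(F(\gamma,\gamma_\sigma)+L-\ell)\,\mathrm{d}\sigma$ as its new
parameter.

As in \cite{Chaffey2018}, a function on $[0,\infty)$ is of class $\mathcal K$
if it is locally Lipschitz, strictly increasing and zero at zero.

\begin{definition}[Controllability \cite{Chaffey2018}]
	The system is \emph{universally controllable} if each trajectory
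	$(x^*,u^*)$ has a class $\mathcal K$ function $\kappa$ such that, from
	every initial state, some input produces a trajectory with
	\[
		d(x^*(t),x(t))\le\kappa(d_0) \quad\text{for all } t\ge0,
	\]
	where $d_0=d(x^*(0),x(0))$. It is \emph{universally asymptotically
	controllable} if, in addition, the left side tends to zero. It is
	\emph{universally exponentially controllable} if the right side can be
	replaced by $Ke^{-\omega t}d_0$ for some $K\ge1$ and $\omega>0$.
\end{definition}

\section{Dissipation in Systems with Control Inputs}\label{dissipation}

Let $V$ be a candidate Finsler-Lyapunov function, and let $\alpha$ be zero or
of class $\mathcal K$. Along (\ref{dynamics}), (\ref{differential}),
\begin{equation}
	\dot V+\alpha(V)=a+h\,u+g\,\delta_u, \label{vdot}
\end{equation}
where the scalar $a$ and the row vectors $h$ and $g$ are given by
\begin{align*}
	a &= \dd{V}{x}f+\dd{V}{\delta_x}\dd{f}{x}\delta_x+\alpha(V),\\
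	h_i &= \dd{V}{x}b_i+\dd{V}{\delta_x}\dd{b_i}{x}\delta_x,
	\qquad g_i=\dd{V}{\delta_x}b_i.
\end{align*}
These are continuous functions on $\TM$. They do not depend on the chart,
because the left side of (\ref{vdot}) does not. Our hypotheses are as follows.
\begin{itemize}
	\item[C1.] If $\delta_x\ne0$ and $g=0$, then $a+hu<0$ for all $u$.
	\item[C2.] On each compact subset of $\{\delta_x\ne0\}$, there is a
		constant $C$ such that $|h|\le C|g|$.
\end{itemize}

Condition C1 is the CCM condition of \cite[Th.~1]{Chaffey2018}. In place of C2,
that theorem assumes that the ratio $h/|g|^2$ is bounded on the same compact
sets. This implies C2: where $g\neq0$ we use that $g$ is bounded on compact
sets, and where $g=0$, C1 forces $h=0$.

The next result is the usual compactness argument behind Finsler's lemma;
compare \cite[Prop.~2]{Manchester2017}.

\begin{proposition}\label{PROP1}
	Suppose that C1 and C2 hold, and let $Z\subset\{\delta_x\ne0\}$ be compact.
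	Then there is $k\ge1$ such that, on $Z$ and for all $u$ and $\delta_u$,
	\begin{equation}
		\dot V+\alpha(V)\le k(1+|u|)\,|g|+g\,\delta_u-1/k. \label{key}
	\end{equation}
\end{proposition}

\begin{proof}
	The open sets $\{a<k|g|-1/k\}$ increase with $k$. They cover $Z$, since C1
	gives $g\ne0$ or $a<0$ at each point. Hence one of them contains $Z$.
	Increase $k$ so that $k\ge\max(1,C)$, and substitute in (\ref{vdot}).
\end{proof}

\section{Open Loop Control Synthesis}\label{open}

We now state the theorem of Chaffey and Manchester, together with one estimate
that contains its three cases.

\begin{theorem}\label{TH1}
	Let $(\M,F)$ be forward complete, and let $V$ be a candidate
	Finsler-Lyapunov function for $F$ that satisfies C1 and C2. Then the system
	(\ref{dynamics}) is
	\begin{itemize}
		\item universally controllable if $\alpha=0$;
		\item universally asymptotically controllable if $\alpha$ is of class
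			$\mathcal K$;
		\item universally exponentially controllable, with rate $\lambda/p$,
			if $\alpha(r)=\lambda r$ and $\lambda>0$.
	\end{itemize}
	More precisely, let $(x^*,u^*)$ be a trajectory, and suppose that a path of
	speed at most $L$, with $L>0$, runs from $x^*(0)$ to $x_0$. Define $y$ by
	\[
		\dot y=-\alpha(y), \qquad y(0)=c_2L^p.
	\]
	Then there is a trajectory $(x,u)$, with $x(0)=x_0$ and $u-u^*$ piecewise
	constant, such that
	\begin{equation}
		d(x^*(t),x(t))\le\big(y(t)/c_1\big)^{1/p}
		\quad\text{for all } t\ge0. \label{estimate}
	\end{equation}
\end{theorem}

We describe the control first and then verify it.

\subsection{Open Loop Control Construction}\label{OLcontrol}

The function $y$ is nonincreasing. It stays positive by uniqueness of
solutions, since $\alpha$ is locally Lipschitz and $\alpha(0)=0$. Call a path
$\gamma$ \emph{admissible at time $t$} if it starts at $x^*(t)$ and
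$V(\gamma,\gamma_s)\le y(t)$ for almost every $s$. By (\ref{bounds}), the given
path is admissible at time $0$, and any path admissible at time $t$ satisfies
\begin{equation}
	d(x^*(t),\gamma(s))\le\big(y(t)/c_1\big)^{1/p}
	\quad\text{for all } s. \label{tube}
\end{equation}
Our task is therefore to move the path so that it stays admissible. We do this
on a bounded interval $[0,T]$.

By (\ref{tube}) and the triangle inequality, all paths admissible at times in
$[0,T]$ lie in one ball $X$ about $x^*(0)$. By completeness and (\ref{bounds}),
the set
\[
	Q=\{(x,\delta_x): x\in X,\ V(x,\delta_x)\le y(0)\}
\]
is compact. Let $N$ be a compact neighbourhood of $Q$ in $\TM$. Take $k$ from
Proposition~\ref{PROP1} for $Z=N\cap\{V\ge y(T)\}$, on which $\delta_x\ne0$
because $y(T)>0$. Set
\[
	U=1+\sup_{[0,T]}|u^*|, \qquad \mu=kUe^k.
\]
Choose a step $\tau>0$, with $T/\tau$ an integer, so small that the following
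holds.
\begin{itemize}
	\item[(S)] Each solution $\xi$ of (\ref{dynamics}), (\ref{differential})
		that starts in $Q$ and has $|u|,|\delta_u|\le\mu$ exists and stays in
		$N$ for time $\tau$. During this time, $g(\xi)$ stays within
		$1/(2k\mu)$ of its initial value.
\end{itemize}
Such a step exists because, in any auxiliary Riemannian metric on $\TM$, the
velocity $\dot\xi$ is uniformly bounded on $N$, the set $Q$ has positive
distance from the complement of $N$, and $g$ is uniformly continuous on $N$.

Let $t_j=j\tau$. Given the path $\gamma(t_j,\cdot)$, we proceed on
$[t_j,t_{j+1}]$ as follows.
\begin{enumerate}
	\item Evaluate $g$ at $(\gamma,\gamma_s)(t_j,s)$, and set
		$\nu(s)=g\tran/|g|$. Set $\nu(s)=0$ where $g=0$ or $\gamma_s$ is
		undefined.
	\item Assign to the point $s$ the input
		\begin{equation}
			u(t,s)=u^*(t)-\int_0^s kUe^{k\sigma}\,\nu(\sigma)\,
			\mathrm{d}\sigma. \label{control}
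		\end{equation}
	\item Let $\gamma(\cdot,s)$ follow (\ref{dynamics}) with input
		$u(\cdot,s)$. Apply $u(t,1)$ to the plant for $t_j\le t<t_{j+1}$, so
		that $x(t)=\gamma(t,1)$.
\end{enumerate}

\medskip
\noindent\emph{Proof of Theorem~\ref{TH1}:}
Suppose that the path is admissible at time $t_j$. We show that it exists and
is admissible throughout $[t_j,t_{j+1}]$. Since $|\nu|\le1$, (\ref{control})
gives
\begin{equation}
	1+|u(t,s)|\le U+U(e^{ks}-1)=Ue^{ks}\le\mu. \label{size}
\end{equation}
Each point $(\gamma(t_j,s),0)$ lies in $Q$, so by (S) each solution
$\gamma(\cdot,s)$ exists on the whole step. Since $u(t,0)=u^*(t)$, we have
$\gamma(t,0)=x^*(t)$. The integral in (\ref{control}) is constant in $t$ and
Lipschitz in $s$. Hence, by differentiable dependence, $\gamma(t,\cdot)$ is a
path, and for almost every $s$ the function $\xi(t)=(\gamma,\gamma_s)(t,s)$
solves (\ref{dynamics}), (\ref{differential}) with
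\[
	\delta_u=-kUe^{ks}\nu(s), \qquad V(\xi(t_j))\le y(t_j).
\]

Fix such an $s$. Then (S) applies to $\xi$. Write $g=g(\xi(t))$ and
$\bar g=g(\xi(t_j))$. As $\bar g\nu=|\bar g|$,
\[
	|g|-g\nu=|g|-|\bar g|+(\bar g-g)\nu\le2|g-\bar g|\le\frac{1}{k\mu}.
\]
Whenever $V(\xi(t))>y(t)$, we have $\xi(t)\in Z$. At almost every such time,
(\ref{key}) and (\ref{size}) give
\[
	\dot V+\alpha(V)\le kUe^{ks}\big(|g|-g\nu\big)-1/k\le0,
\]
and so $\dot V\le-\alpha(V)\le-\alpha(y)=\dot y$. Thus the absolutely
continuous function $V(\xi)-y$ is nonpositive at $t_j$ and cannot increase
while it is positive. It therefore stays nonpositive, and the path stays
admissible.

After $T/\tau$ steps we reach time $T$ with an admissible path. We repeat the
construction on $[T,2T]$, $[2T,3T]$ and so on, choosing new constants on each
interval. Then (\ref{tube}) with $s=1$ gives (\ref{estimate}).

It remains to read off the three cases. If $d_0=0$, use $u=u^*$. Otherwise take
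$L=2d_0$, and put $K=2(c_2/c_1)^{1/p}$. Since $y$ is nonincreasing, the right
side of (\ref{estimate}) is at most $Kd_0$. If $\alpha$ is of class
$\mathcal K$, then $y$ decreases to a zero of $\alpha$, which must be $0$. If
$\alpha(r)=\lambda r$, the right side equals $Ke^{-\lambda t/p}d_0$.
\hfill\rule{1.3ex}{1.3ex}
\medskip

\begin{remark}
	If the initial path is a minimising geodesic of constant speed, we may take
	$L=d_0$. This recovers the overshoot $(c_2/c_1)^{1/p}$ of
	\cite{Chaffey2018}. The paths need not be regular, because (\ref{key}) is
	used only where $V>y(t)>0$.
\end{remark}

\begin{remark}
	Completeness serves only to provide the compact set $X$. On an incomplete
	manifold, the same proof gives (\ref{estimate}) whenever, for each $T$, the
	balls $\{z:d(x^*(t),z)\le(y(t)/c_1)^{1/p}\}$ with $0\le t\le T$ lie in a
	common compact set. The next example shows that some such condition is
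	necessary.
\end{remark}

\begin{example}\label{incomplete}
	On the half plane $\M=\{x\in\R^2:x_1>0\}$, consider
	\[
		\dot x_1=1/x_1+u, \qquad \dot x_2=x_1+x_2,
	\]
	with $V=(\delta_1+2\delta_2)^2+\delta_2^2$ and $F=\sqrt V$. For every
	locally bounded input, all solutions exist in $\M$ for all $t\ge0$, since
	$\dot x_1>0$ near $x_1=0$ and growth is at most linear elsewhere. Here
	$g=2(\delta_1+2\delta_2)$ and $h=0$, so the ratio $h/|g|^2$ vanishes. If
	$g=0$ and $\delta_x\ne0$, then
	\[
		\dot V=2\delta_2(\delta_1+\delta_2)=-2V<-V.
	\]
	All the hypotheses stated in \cite[Th.~1]{Chaffey2018} therefore hold, both
	for $\alpha(r)=r$ and for $\alpha=0$.

	Take the constant trajectory $x^*=(1,-1)$, $u^*=-1$, and the initial state
	$(1,1)$. Since $\dot x_2>x_2$ on $\M$, every input gives $x_2(t)\ge e^t$.
	As $F\ge|\delta_2|$, we obtain $d(x^*(t),x(t))\ge1+e^t$. The system is not
	universally controllable.
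\end{example}

\begin{example}
	Condition C2 is strictly weaker than the ratio condition. On $\M=\R^2$,
	keep the same $V$ and $F$ and consider
	\[
		\dot x_1=(2+\sin x_1)\,u, \qquad \dot x_2=x_1+x_2.
	\]
	Then
	\begin{align*}
		g&=2(\delta_1+2\delta_2)(2+\sin x_1),\\
		h&=2(\delta_1+2\delta_2)\,\delta_1\cos x_1.
	\end{align*}
	Condition C1 holds with $\alpha(r)=r$ as before, and C2 holds because
	$|h|\le|\delta_1||g|$. By Theorem~\ref{TH1}, the system is universally
	exponentially controllable. However, $h/|g|^2$ is unbounded near $x=0$,
	$\delta_x=(-2,1)$.
\end{example}

\section{Closed Loop Control Synthesis}\label{closed}

The proof uses nothing about the current path except that it is admissible and
ends at the state. As in \cite{Manchester2017, Chaffey2018}, the path may
therefore be replaced whenever the state is measured.

\subsection{Closed Loop Control Construction}

Fix $y$ as in Theorem~\ref{TH1}, and fix sample times $0=T_0<T_1<\cdots$
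tending to infinity.
\begin{enumerate}
	\item At time $T_i$, measure $x(T_i)$ and choose any path that ends there
		and is admissible at time $T_i$.
	\item Run the construction of Section~\ref{OLcontrol} from this path on
		$[T_i,T_{i+1}]$.
\end{enumerate}

\begin{proposition}
	Under the hypotheses of Theorem~\ref{TH1}, the choice in Step~1 is always
	possible, and the resulting trajectory of (\ref{dynamics}) satisfies
	(\ref{estimate}).
\end{proposition}

\begin{proof}
	The given path is available at $T_0$. By the proof of Theorem~\ref{TH1},
	the path chosen at $T_i$ stays admissible on $[T_i,T_{i+1}]$ and ends at
	$x(t)$. This gives (\ref{estimate}) on that interval and provides a
	possible choice at $T_{i+1}$.
\end{proof}

\section{Conclusions}\label{conclusions}

On a forward complete Finsler manifold, the theorem of Chaffey and Manchester
follows from the inequality (\ref{key}), the explicit control (\ref{control})
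and a comparison with $\dot y=-\alpha(y)$. The same argument shows that the
moving path exists for all time. It needs only $C^1$ data, which relaxes the
smoothness requirement left for further work in \cite{Chaffey2018}.

The gain was chosen to make the proof short, and it may be far larger than a
practical design requires. Metrics that are not $C^1$, such as the $1$-norm and
the $\infty$-norm, are not covered.

\begin{thebibliography}{99}

\bibitem{Artstein1983}
Z.~Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear
Analysis}, vol.~7, no.~11, pp.~1163--1173, 1983.

\bibitem{Sontag1989}
E.~D. Sontag, ``A `universal' construction of Artstein's theorem on nonlinear
stabilization,'' \emph{Systems \& Control Letters}, vol.~13, no.~2,
pp.~117--123, 1989.

\bibitem{Manchester2014}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics and
universal stabilizability,'' arXiv:1311.4625, 2013.

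\bibitem{Manchester2017}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex
and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans.
Automatic Control}, vol.~62, no.~6, pp.~3046--3053, 2017.

\bibitem{Lohmiller1998}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear
systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{Chaffey2018}
T.~L. Chaffey and I.~R. Manchester, ``Control contraction metrics on Finsler
manifolds,'' arXiv:1803.01034, 2018.

\bibitem{Forni2014}
F.~Forni and R.~Sepulchre, ``A differential Lyapunov framework for contraction
analysis,'' \emph{IEEE Trans. Automatic Control}, vol.~59, no.~3,
pp.~614--628, 2014.

\bibitem{Wu2024}
D.~Wu, B.~Yi, and I.~R. Manchester, ``Control contraction metrics on Lie
groups,'' arXiv:2403.15264, 2024.

\bibitem{Gutman1979}
S.~Gutman, ``Uncertain dynamical systems: A Lyapunov min-max approach,''
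\emph{IEEE Trans. Automatic Control}, vol.~24, no.~3, pp.~437--443, 1979.

\bibitem{Krasovskii1988}
N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}.
New York: Springer, 1988.

\bibitem{Clarke1997}
F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic
controllability implies feedback stabilization,'' \emph{IEEE Trans. Automatic
Control}, vol.~42, no.~10, pp.~1394--1407, 1997.

\bibitem{Sontag1998}
E.~D. Sontag, \emph{Mathematical Control Theory: Deterministic Finite
Dimensional Systems}, 2nd~ed. New York: Springer, 1998.

\bibitem{Bao2000}
D.~Bao, S.-S. Chern, and Z.~Shen, \emph{An Introduction to Riemann-Finsler
Geometry}. New York: Springer, 2000.

\end{thebibliography}

\end{document}
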